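# Modal regression for partially linear varying coefficient models with regular symmetric errors: an oracle property for all bounded losses and its sharp outlier threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** The oracle property of modal regression in the semiparametric partially linear varying coefficient model concerns a rate, a zero pattern and a normal limit. We extend it to all bounded losses. The number of covariates is fixed, the coefficient functions lie in a Sobolev ball of known integer order $r\ge2$, and an adversary may replace up to $m$ of the $n$ observations, with $m$ known. Assume modal identification and a continuous nondegenerate design. For $m=o(n^{1/2-1/(4r)})$, we construct a randomized spline estimator whose whole coefficient vector is asymptotically normal in total variation. No error moments are needed. Suppose also that the covariates have bounded conditional fourth moments and that the errors have a regular symmetric conditional density, which is unknown. Then, for every $\kappa<1$, the estimator is asymptotically at least as informative as an uncontaminated sample of size $\kappa n$. Hence, for every bounded loss and under a minimum signal condition, a rule based on it matches the minimax risk of an oracle that has such a sample and knows the active set, the design and the error law. The condition on $m$ is necessary for these two conclusions, whatever procedure is used.

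**Keywords** Partially linear varying coefficient model · Modal regression · Variable selection · Oracle property · Asymptotic sufficiency · Adversarial contamination

## 1 Introduction

The semiparametric partially linear varying coefficient model (SPLVCM) lets some regression effects change with an index variable and holds the others fixed. It is written as

$$Y=\mathbf X^T\boldsymbol\alpha(U)+\mathbf Z^T\boldsymbol\beta+\varepsilon,\tag{1}$$

where $U\in[0,1]$, $\mathbf X\in\mathbb R^p$ with $p\ge1$, and $\mathbf Z\in\mathbb R^d$. The function $\boldsymbol\alpha$ and the vector $\boldsymbol\beta$ are unknown, and some of their components may vanish.

Building on Yao et al. (2012), Zhao et al. (2014) fitted (1) by modal regression with splines and a SCAD penalty. Their main result states that a local maximizer converges at the rate $n^{-r/(2r+1)}$, finds the zero components, and estimates the nonzero part of $\boldsymbol\beta$ with the normal limit that the same method would have on the true submodel. Kai et al. (2011) obtained an oracle property by composite quantile regression, and Ullah et al. (2023) treated the conditional mode itself. High-dimensional results were given by Li et al. (2015), Klopp and Pensky (2015) and, for robust linear regression, Loh (2017). Efficient estimation of $\boldsymbol\beta$ was studied by Ahmad et al. (2005), and the exact integrated risk for a single curve by Efromovich (1996). Rates for nonparametric regression with adversarial outliers are due to Zhao and Wan (2023) and Li and Neykov (2026), among others.

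Each of these results concerns a particular criterion. The theory of asymptotic equivalence treats all bounded losses together. It covers Gaussian regression (Brown and Low 1996; Reiss 2008), Gaussian errors of unknown variance (Carter 2007), and known non-Gaussian error laws (Grama and Nussbaum 2002). For unknown error laws, the closest work is Cai and Zhou (2009), who showed that binned medians form an approximately Gaussian experiment. Its noise level is that of the median, so information is in general lost. None of these equivalence results allows adversarial outliers.

Our goal is an oracle property that holds for every bounded loss, against an oracle that may use any method and that knows the error law as well as the true submodel. We take $p$ and $d$ fixed and assume Sobolev smoothness of known integer order $r\ge2$. Up to $m$ observations may be replaced, and the critical number is

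$$m_*=n^{1/2-1/(4r)}.$$

Under the identification and design conditions in the Appendix, we prove the following.

1. If $m=o(m_*)$, a randomized modal spline estimator is asymptotically normal in total variation, jointly in all its coefficients. The usual oracle property follows under a minimum signal condition.
2. Suppose also that the errors are symmetric and regular and that the covariates have bounded conditional fourth moments. Then a clean sample of size $\kappa n$ can be regenerated from this estimator, for every $\kappa<1$. Under the same signal condition, the minimax risk of an oracle with that sample is attained for every bounded loss, without knowledge of the error law.
3. Both conclusions in item 2 fail for every procedure if $m\ne o(m_*)$.

To our knowledge, neither a fully efficient Gaussian reduction under an unknown error law nor the threshold $m_*$ has been published before.

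Several tools are borrowed. The use of a growing set of moment restrictions to learn a score follows Chamberlain (1987) and Newey (1988), and adaptation to symmetric errors for a finite-dimensional regression parameter is classical (Bickel 1982). Binning is as in Cai and Zhou (2009). Hiding a small perturbation under added noise comes from differential privacy (Dwork et al. 2006), and randomized rounding is used as in Impagliazzo et al. (2022). Localization and approximation by exponential families go back to Le Cam (1986); see also Nussbaum (1996).

Section 2 constructs the estimator. Section 3 gives the selection rule and the theorems. Section 4 discusses the bandwidths and other tuning parameters, and Sect. 5 contains concluding remarks. The regularity conditions and the proofs are in the Appendix.

## 2 Robust estimation method

### 2.1 Modal scores and their information

Put $D=p+d$, $W=(\mathbf X^T,\mathbf Z^T)^T$, $V=(U,W)$ and $\theta(u)=(\boldsymbol\alpha(u)^T,\boldsymbol\beta^T)^T$. The law $P$ of $(V,\varepsilon)$ is fixed and unknown, and $f_U$ is the density of $U$. For any measurable $\theta:[0,1]\to\mathbb R^D$, let $P_\theta$ be the law of $(V,W^T\theta(U)+\varepsilon)$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2[0,1]$ norm of a function or the operator norm of a matrix.

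Let $\phi_h$ be the $N(0,h^2)$ density. Modal regression maximizes the sum of $\phi_h$ over the residuals, so its estimating equation rests on $\mathrm E\{\phi_h'(\varepsilon)\mid V\}=0$. Let $H$ be a known finite or countable set of bandwidths for which this equation holds. We require one $h_0\in H$ at which zero is the global mode of the smoothed error law. The choice $H=\{h_0\}$ corresponds to the theorems of Zhao et al. (2014). For conditionally symmetric errors, any further bandwidths may be included.

Let $\mathcal F$ be the linear span of $\{\phi_h':h\in H\}$, and define

$$\iota(v)=\sup_{\psi\in\mathcal F}\mathrm E\{2\psi'(\varepsilon)-\psi(\varepsilon)^2\mid V=v\},\qquad J(u)=f_U(u)\,\mathrm E\{\iota(V)WW^T\mid U=u\}.\tag{2}$$

For $H=\{h\}$ we have $\iota=F^2/G$, where $F=\mathrm E\{\phi_h''(\varepsilon)\mid V\}$ and $G=\mathrm E\{\phi_h'(\varepsilon)^2\mid V\}$.

### 2.2 Estimation method for SPLVCM

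Fix an integer $r\ge2$ and a radius $R>0$. With weak derivatives, the parameter space is

$$\Theta=\{\theta:\ \|\theta_j\|^2+\|\theta_j^{(r)}\|^2\le R^2\text{ for all }j,\ \ \theta_j\text{ is constant for }j>p\}.$$

A clean sample is drawn from $P_\theta^n$. An adversary who knows $\theta$, $P$ and the sample then replaces at most $m=m_n$ observations, covariates included. The adversary may randomize, but does not see the random numbers used in Step 3 below. Every supremum over $\theta$ that involves the observed sample also ranges over all such adversaries.

Choose an integer $K$ such that

$$K=O(n^{1/4}\log n),\qquad a_n:=nK^{-2r}+m^2K/n\to0.\tag{3}$$

Such a choice exists if and only if $m=o(m_*)$; see Sect. 4.2. Put $N=n/K$, $q=rD$ and $\omega=\lceil\log(1/a_n)\rceil$.

Divide $[0,1]$ into equal bins $I_1,\dots,I_K$. Let $\Pi_K$ be the $L^2$ projection onto the functions that are polynomials of degree less than $r$ on each bin, that is, splines of order $r$ with $r$-fold knots. On $I_k$, let $b(u)\in\mathbb R^r$ be the vector of Legendre polynomials with $b_1=1$ and $K\int_{I_k}bb^T=\mathbf I$. Then $|b|\le r$. Put $x=b(U)\otimes W$. The coefficients $\gamma=(\gamma_k)_{k\le K}$ of $\Pi_K\theta$ are the vectors $\gamma_k\in\mathbb R^q$ for which $W^T\Pi_K\theta(U)=x^T\gamma_k$ on $I_k$.

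Take a countable family of continuous compactly supported functions $\pi$ on $\mathbb R^D$ whose span is uniformly dense among all such functions. Enumerate the products $\pi(w)\phi_h'(e)$, $h\in H$, as $\psi_1,\psi_2,\dots$, each multiplied by a positive constant so that

$$|\psi_l|\le1,\qquad |w|\,|\partial_e\psi_l|\le1,\qquad |w|^2|\partial_e^2\psi_l|\le1.\tag{4}$$

Put $g(V,e)=b(U)\otimes(\psi_1(W,e),\dots,\psi_\omega(W,e))^T$ and $\dot g=\partial_eg$. In the following steps, sums run over the observed points with $U_i\in I_k$.

**Step 1 (modal fit).** Let $\bar\gamma_k$ maximize $\sum_i\phi_{h_0}(Y_i-x_i^Tc)$ over the grid $c\in n^{-1}\mathbb Z^q\cap[-\log n,\log n]^q$. Put $e_i=Y_i-x_i^T\bar\gamma_k$.

**Step 2 (efficient update).** With $g_i=g(V_i,e_i)$ and $\dot g_i=\dot g(V_i,e_i)$, compute

$$\hat g_k=\frac1N\sum_ig_i,\qquad\hat\Gamma_k=\frac1N\sum_i\dot g_ix_i^T,\qquad\hat\Omega_k=\frac1N\sum_ig_ig_i^T.$$

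For a pair $(\Gamma,\Omega)$, define

$$\Omega_+=\Omega+\omega^{-1}\mathbf I,\qquad A=(\Gamma^T\Omega_+^{-1}\Gamma)^{-1}\Gamma^T\Omega_+^{-1},\qquad\Xi=A\Omega A^T,\tag{5}$$

with $A=0$ if the inverse does not exist. Let $\hat A_k,\hat\Xi_k$ be the values at $(\hat\Gamma_k,\hat\Omega_k)$, and set $\tilde\gamma_k=\bar\gamma_k+\hat A_k\hat g_k$.

**Step 3 (randomization).** Independently draw $\zeta$ uniform on $[0,1]$ and $\xi=(\xi_k)\sim N(0,\mathbf I_{qK})$. Set

$$\hat\Sigma_k=\frac2\omega\mathbf I+\frac{\lfloor q\omega\hat\Xi_k+\zeta\rfloor}{q\omega},\qquad\hat\gamma_k=\tilde\gamma_k+N^{-1/2}(\hat\Sigma_k-\hat\Xi_k)^{1/2}\xi_k.\tag{6}$$

Here $\zeta$ is added to every entry and the integer part is taken entrywise. Thus $\omega^{-1}\mathbf I\preceq\hat\Sigma_k-\hat\Xi_k\preceq3\omega^{-1}\mathbf I$.

We write $\hat\theta$ for the spline with coefficients $\hat\gamma$. A matrix symbol without its index $k$ denotes the corresponding block diagonal matrix. Step 3 increases the variance by a vanishing fraction, and it removes the adversary's influence from the law of $(\hat\gamma,\hat\Sigma)$.

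## 3 Variable selection and the oracle property for SPLVCM

Conditions (C1)–(C3) in the Appendix require a continuous design, modal identification and a continuous positive definite $J$. They require neither symmetry nor moments of $\varepsilon$. Define

$$J_k=K\int_{I_k}b(u)b(u)^T\otimes J(u)\,du.$$

We write $\mathcal L$ for a law and $d_{TV}$ for the total variation distance.

**Theorem 1** *Assume (C1)–(C3) and (3). There is a block diagonal matrix $\Sigma$, which is a function of $\zeta$ and does not depend on $\theta$ or the data, such that $\max_k\|\Sigma_k-J_k^{-1}\|\to0$ uniformly in $\zeta$, and*

$$\sup_{\theta\in\Theta}d_{TV}\Big\{\mathcal L\big(\sqrt N(\hat\gamma-\gamma),\hat\Sigma\big),\ \mathcal L\big(\Sigma^{1/2}\xi,\Sigma\big)\Big\}\to0.$$

Any later analysis may therefore treat $\hat\gamma$ as normal with mean $\gamma$ and known covariance $\hat\Sigma/N$. We first use this to select variables. Take thresholds $\lambda_1,\lambda_2\to0$ with

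$$n^{2r/(4r+1)}\lambda_1\to\infty,\qquad\sqrt n\,\lambda_2\to\infty.\tag{7}$$

Put $K_1=\lceil n^{2/(4r+1)}\rceil$. Let $v_j(\Sigma)$ be the mean of $\|\Pi_{K_1}\hat\theta_j\|^2$ when $\hat\gamma\sim N(0,\Sigma/N)$. Using the chi-square test of Ingster and Suslina (2003) for the varying part, we select

$$\hat S=\big\{j\le p:\|\Pi_{K_1}\hat\theta_j\|^2-v_j(\hat\Sigma)>\lambda_1^2\big\}\cup\big\{j>p:|{\textstyle\int}\hat\theta_j|>\lambda_2\big\}.$$

Next minimize $(\hat\gamma-c)^T\hat\Sigma^{-1}(\hat\gamma-c)$ over the coefficients $c$ of splines whose components vanish outside $\hat S$ and are constant for $j>p$. Let $\hat{\boldsymbol\beta}$ be the constant part of the minimizer. Let $\hat{\boldsymbol\alpha}$ be the image of its varying part under $\Pi_{K_0}$, where $K_0=\lceil n^{1/(2r+1)}\rceil$.

For $S\subset\{1,\dots,D\}$, put $S_1=S\cap\{1,\dots,p\}$, $S_2=S\setminus S_1$ and

$$\Theta_S=\{\theta\in\Theta:\ \theta_j=0\text{ for }j\notin S,\ \ \|\theta_j\|\ge2\lambda_l\text{ for }j\in S_l,\ l=1,2\}.$$

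Let $J_{ll'}$ be the block of $J$ with rows $S_l$ and columns $S_{l'}$, and put

$$\Lambda_S=\int_0^1\big(J_{22}-J_{21}J_{11}^{-1}J_{12}\big)(u)\,du.$$

The subscript $a$ denotes the active part of a vector.

**Theorem 2** *Assume (C1)–(C3), (3) and (7). For every $S$, uniformly over $\Theta_S$ and over adversaries,*

(i) $\Pr(\hat S=S)\to1$;

(ii) $\|\hat\alpha_j-\alpha_j\|=O_p(n^{-r/(2r+1)})$ *for $j\le p$;*

(iii) $\sqrt n(\hat{\boldsymbol\beta}_a-\boldsymbol\beta_a)$ *converges in total variation to $N(0,\Lambda_S^{-1})$.*

*Remark 1* These are the conclusions of Theorems 1–3 of Zhao et al. (2014), now uniform and valid under contamination. For $h\in H$, the covariance is no larger than theirs. In limiting form, theirs is

$$\{\mathrm E(F\check{\mathbf Z}\check{\mathbf Z}^T)\}^{-1}\,\mathrm E(G\check{\mathbf Z}\check{\mathbf Z}^T)\,\{\mathrm E(F\check{\mathbf Z}\check{\mathbf Z}^T)\}^{-1},$$

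where $\check{\mathbf Z}=\mathbf Z_a-L(U)\mathbf X_a$ and the matrix $L(U)$ is chosen so that $\mathrm E(F\check{\mathbf Z}\mathbf X_a^T\mid U)=0$. Put $\mathbf Z^*=\mathbf Z_a-(J_{21}J_{11}^{-1})(U)\mathbf X_a$. Then $\Lambda_S=\mathrm E(\iota\mathbf Z^*\mathbf Z^{*T})$ and $\mathrm E(F\check{\mathbf Z}\mathbf Z^{*T})=\mathrm E(F\check{\mathbf Z}\check{\mathbf Z}^T)$. Since $F^2\le G\iota$, the comparison follows from the matrix Cauchy–Schwarz inequality.

We now compare our estimator with everything that could be done with clean data. Condition (C4) requires a regular conditional error density, with location score $s_v$, and bounded conditional fourth moments of the score and of $W$. Define

$$J^F(u)=f_U(u)\,\mathrm E\{s_V(\varepsilon)^2WW^T\mid U=u\},\qquad\kappa_0=\max\{\kappa:J(u)\succeq\kappa J^F(u)\text{ for all }u\}.$$

Then $0<\kappa_0\le1$. Proposition 1 in Sect. 4.1 shows that $\kappa_0=1$ for symmetric errors and a suitable fixed $H$.

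**Theorem 3** *Assume (C1)–(C4) and (3). Let $0<\kappa<\kappa_0$ and $n'=\lfloor\kappa n\rfloor$. There are Markov kernels $M_n$, depending on $P$ but not on $\theta$ or the adversary, such that*

$$\sup_{\theta\in\Theta}d_{TV}\big\{M_n\mathcal L(\hat\gamma,\hat\Sigma),\ P_\theta^{n'}\big\}\to0.$$

Although these kernels use $P$, good decisions can be made without it. Let $\ell_n(\theta,\cdot)$ be any measurable loss with values in $[0,1]$, on any action space. The oracle minimax risk is

$$\mathcal R_n(\kappa,S,P)=\inf_\delta\sup_{\theta\in\Theta_S}\mathrm E\,\ell_n(\theta,\delta),$$

where $\delta$ ranges over all randomized rules that may use $S$, $P$ and a clean sample of size $\lfloor\kappa n\rfloor$. The following theorem is our main result.

**Theorem 4** *Assume (3) and (7). For every sequence of such losses there are randomized rules $\hat\delta_n$, based on $(\hat\gamma,\hat\Sigma)$ and not depending on $P$, $S$ or $\kappa$, with the following property. For every $P$ satisfying (C1)–(C4), every $S$ and every $0<\kappa<\kappa_0$,*

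$$\sup_{\theta\in\Theta_S}\mathrm E\,\ell_n(\theta,\hat\delta_n)\le\mathcal R_n(\kappa,S,P)+o(1).$$

*The term $o(1)$ does not depend on the loss.*

*Remark 2* The loss may depend on $n$. Theorem 4 therefore covers truncated integrated, pointwise and supremum losses at any normalization, errors of tests, and noncoverage of confidence sets of prescribed size. Setting the loss to zero outside a subset of $\Theta_S$ gives the same conclusion for local neighborhoods and for smoother or shape-restricted classes.

The last theorem shows that the bound on $m$ cannot be weakened, even when $P$ is known.

**Theorem 5** *Assume (C1)–(C4) and (7), and let $0<\kappa\le1$. Suppose that $m\ge\mu m_*$ along a subsequence, for some $\mu>0$. Along this subsequence the following hold.*

(i) *If $S_1\ne\emptyset$, there are losses $\ell_n$ for which every rule based on the observed sample has maximum risk at least $1/2-o(1)$ over $\Theta_S$, whereas*

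$$\limsup\mathcal R_n(\kappa,S,P)\le\big\{1+\exp(c\kappa\mu^{4r/(2r+1)})\big\}^{-1}<1/2.$$

*The constant $c>0$ does not depend on $\kappa$ or $\mu$.*

(ii) *No Markov kernels applied to the observed sample reproduce $P_\theta^{\lfloor\kappa n\rfloor}$ with total variation error tending to zero uniformly over $\theta$ and adversaries. This remains true if $\Theta$ is reduced to its infinitely differentiable members with $\sup_u|\theta^{(r)}(u)|\le R$.*

*Remark 3* Thus $m=o(m_*)$ is necessary and sufficient for the conclusions of Theorems 3 and 4. For $r=2$ the threshold is $n^{3/8}$. Part (ii) shows that the threshold for Theorem 3 is the same for a ball in $C^r$, the type of smoothness assumed by Zhao et al. (2014).

## 4 Bandwidth selection and tuning parameters

### 4.1 Optimal bandwidths

When $\varepsilon$ is independent of $V$ and (C4) holds, no single bandwidth is fully efficient. Indeed, equality in $F^2\le G\,\mathrm E s(\varepsilon)^2$ would force $s=c\phi_h'$ wherever the density is positive. On each component of that set, the density would be a positive multiple of $\exp(-c\phi_h)$ and hence bounded away from zero. This is impossible for a continuous integrable function. A fixed sequence of bandwidths removes the loss.

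**Proposition 1** *Assume (C1)–(C4). If the conditional error densities are symmetric about zero and $H=\{h_0/\sqrt l:l=1,2,\dots\}$, then $J=J^F$, so that $\kappa_0=1$.*

For independent errors of this kind, the covariance in Theorem 2(iii) is therefore strictly smaller than that of single-bandwidth modal regression, for every $h$. No bandwidth has to be estimated, because Step 2 weights the scores automatically.

### 4.2 Selection of the other tuning parameters

If $m=o(m_*)$, then

$$K=\big\lceil n^{1/(2r)}\min\{\log n,\ m_*/(m+1)\}\big\rceil$$

satisfies (3), since $m_*^2=n^{1-1/(2r)}$. Conversely, (3) implies $K/n^{1/(2r)}\to\infty$ and $m=o(\sqrt{n/K})$, so that $m=o(m_*)$.

The two terms of $a_n$ explain the threshold. The bins must be fine enough to retain every detectable feature of $\theta$. They must also be large enough that $m$ points placed in one bin cannot move its estimate by a standard error. In (7) one may take $\lambda_1=n^{-2r/(4r+1)}\log n$ and $\lambda_2=n^{-1/2}\log n$.

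## 5 Concluding remarks

Under (C1)–(C4) and symmetric errors, a modal spline estimator retains all but an arbitrarily small fraction of the information in the SPLVCM, for every bounded loss. It does so under $o(n^{1/2-1/(4r)})$ arbitrary replacements, and no procedure tolerates more.

The results have limitations. They concern a new estimator, not the SCAD estimator of Zhao et al. (2014). The dimension is fixed, $r$ and a bound $m$ are known, and the convergence is not claimed to be uniform in $P$. We do not prove Theorems 3 and 4 at $\kappa=\kappa_0$. The grid search in Step 1 is polynomial in $n$ but costly, and the rule in Theorem 4 requires solving a Gaussian minimax problem. We report no numerical study. Whether the conclusion of Theorem 4 survives more outliers over a ball in $C^r$ remains open.

## 6 Appendix

Conditional laws are fixed versions, and statements about them hold for every value of the conditioning variable. Positive constants $c,C$ may depend on $P$, $r$, $R$ and the fixed choices in Sect. 2, but not on $n$, $\theta$ or the adversary.

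(C1) The density $f_U$ is continuous and positive on $[0,1]$. The law of $(W,\varepsilon)$ given $U=u$ is weakly continuous in $u$, and $\sup_u\mathrm E(|W|^2\mid U=u)<\infty$.

(C2) $\mathrm E\{\phi_h'(\varepsilon)\mid V=v\}=0$ for all $h\in H$. For some $c_0>0$ and all $t\in\mathbb R$,
$$\mathrm E\{\phi_{h_0}(\varepsilon)-\phi_{h_0}(\varepsilon-t)\mid V=v\}\ge c_0\min(t^2,1).$$

(C3) The matrix $J(u)$ is finite, continuous and positive definite on $[0,1]$.

(C4) Given $V=v$, the error has a density $p_v$ such that $\sqrt{p_v}$ is absolutely continuous with derivative $-\frac12s_v\sqrt{p_v}$. The moments $\mathrm E\{s_v(\varepsilon)^4\mid V=v\}$ and $\mathrm E(|W|^4\mid U=u)$ are bounded. For all $v$ and $t$,
$$\int\Big\{\sqrt{p_v(e-t)}-\sqrt{p_v(e)}-\tfrac t2s_v(e)\sqrt{p_v(e)}\Big\}^2de\le C|t|^3.$$

*Remark 4* These conditions are not nested with those of Zhao et al. (2014). In particular, (C2) asks for a global mode, because we analyze a specified estimator instead of asserting that a good local maximizer exists. Also, (C3) concerns $\mathbf X$ and $\mathbf Z$ jointly.

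Suppose that $\varepsilon$ is independent of $V$. The inequality in (C2) then says that zero is the unique mode of the smoothed density and is nondegenerate. This holds for every $h_0$ if the error law is symmetric and unimodal. The last inequality in (C4) holds if $(\sqrt{p_v})'$ is bounded and of bounded variation. Thus normal, Student, Cauchy and Laplace errors are covered, as are the two mixtures simulated by Zhao et al. (2014).

We use two facts about normal approximation. First, if $\Sigma',\Sigma''\succeq\lambda\mathbf I$, then Pinsker's inequality gives, with $\|\cdot\|_F$ the Frobenius norm,

$$d_{TV}\{N(a',\Sigma'),N(a'',\Sigma'')\}\le\lambda^{-1/2}|a'-a''|+\lambda^{-1}\|\Sigma'-\Sigma''\|_F.\tag{8}$$

Second, let $y_1,\dots,y_n$ be independent and identically distributed in $\mathbb R^l$, with $|y_i-\mathrm Ey_i|\le L$. By Theorem 1.1 of Zhai (2018), the quadratic Wasserstein distance between $n^{-1/2}\sum y_i$ and the normal law with the same mean and covariance is at most $5\sqrt lL(1+\log n)/\sqrt n$. Add to both vectors an independent normal vector with covariance at least $\lambda\mathbf I$. By coupling and (8), the resulting total variation distance is at most

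$$5\lambda^{-1/2}\sqrt l\,L(1+\log n)/\sqrt n.\tag{9}$$

### Proof of Theorem 1

Write $a\lesssim b$ for $a\le C\omega^Cb$. By (3), $\omega\to\infty$, $\omega=O(\log n)$, and $\omega^Ca_n\to0$ for every $C$. Let $1_k=1\{U\in I_k\}$, and define

$$\Gamma_k=K\,\mathrm E\{1_k\dot g(V,\varepsilon)x^T\},\qquad\Omega_k=K\,\mathrm E\{1_kg(V,\varepsilon)g(V,\varepsilon)^T\}.$$

Define $A_k$ and $\Xi_k$ from these by (5). None of these matrices depends on $\theta$.

**Lemma 1** *Uniformly in $k$, both $(\Gamma_k^T\Omega_{k+}^{-1}\Gamma_k)^{-1}$ and $\Xi_k$ equal $J_k^{-1}+o(1)$.*

*Proof* For a positive integer $L$, put $\Psi=(\psi_1,\dots,\psi_L)^T$, evaluated at $(W,\varepsilon)$, and

$$\Gamma^L(u)=f_U(u)\mathrm E(\partial_e\Psi\,W^T\mid u),\qquad\Omega^L(u)=f_U(u)\mathrm E(\Psi\Psi^T\mid u).$$

These are continuous by (C1) and (4). So is $J^L=(\Gamma^L)^T(\Omega^L+L^{-1}\mathbf I)^{-1}\Gamma^L$. Moreover,

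$$z^TJ^L(u)z=\max_{c\in\mathbb R^L}\{2c^T\Gamma^L(u)z-c^T\Omega^L(u)c-|c|^2/L\}.\tag{10}$$

As $L\to\infty$, this increases to

$$f_U(u)\sup_{\psi\in\operatorname{span}\{\psi_l\}}\mathrm E\{2(W^Tz)\partial_e\psi-\psi^2\mid u\}.\tag{11}$$

By (2), applied for each $w$, (11) is at most $z^TJ(u)z$. For the reverse inequality, list the rational combinations of the $\phi_h'$ as $\psi^{(1)}=0,\psi^{(2)},\dots$. Let $i(w)\le L$ be the first index that is best for the criterion in (2) at $v=(u,w)$. At the function

$$(w^Tz)1\{|w|\le L\}\psi^{(i(w))}(e),$$

the expectation in (11) increases to $z^TJ(u)z/f_U(u)$ by monotone convergence. This function is a finite sum of bounded measurable functions of $w$ times scores $\phi_h'$. Each such coefficient can be approximated in $L^2(\mathcal L(W\mid u))$ from the span of the $\pi$, and the expectation is continuous under this approximation. Hence (11) equals $z^TJ(u)z$. By Dini's theorem, $J^L\to J$ uniformly.

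Let $u_k\in I_k$. In the analogue of (10) for $\Gamma_k^T\Omega_{k+}^{-1}\Gamma_k$, keep only the first $L$ functions $\psi_l$ and increase the ridge to $1/L$. For fixed $L$, uniform continuity then gives

$$\Gamma_k^T\Omega_{k+}^{-1}\Gamma_k\succeq\mathbf I_r\otimes J^L(u_k)-o(1)\mathbf I.$$

Also $J_k=\mathbf I_r\otimes J(u_k)+o(1)$. Since $L$ is arbitrary, the inverse in (5) exists for large $n$, and

$$\Xi_k\preceq A_k\Omega_{k+}A_k^T=(\Gamma_k^T\Omega_{k+}^{-1}\Gamma_k)^{-1}\preceq J_k^{-1}+o(1)\mathbf I.$$

Finally, for $c\in\mathbb R^q$, the function $e\mapsto c^TA_kg(v,e)$ belongs to $\mathcal F$. Using (2) and $A_k\Gamma_k=\mathbf I$, we get $2c^Tz-c^T\Xi_kc\le z^TJ_kz$ for all $z\in\mathbb R^q$. The choice $z=J_k^{-1}c$ gives $\Xi_k\succeq J_k^{-1}$. □

Let $m_k$ count the replaced observations whose old or new value of $U$ lies in $I_k$. Thus $\sum m_k\le2m$. Put

$$\delta_k=\sup_{I_k}|\theta-\Pi_K\theta|,\qquad\eta_k^2=\delta_k^2+(m_k+\log n)/N.$$

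Taylor's formula gives $\delta_k^2\le CK^{1-2r}\int_{I_k}|\theta^{(r)}|^2$. Hence $N\sum\delta_k^2\le Ca_n$ and $\|\theta-\Pi_K\theta\|\le CK^{-r}$. Since $m\le\sqrt N$ for large $n$, (3) yields

$$\sum_k\eta_k\le C\Big\{\frac{K(m+K\log n)}N\Big\}^{1/2}=O(n^{-1/17}),\qquad N\sum_k(\delta_k+\eta_k^2)^2\le C\Big(a_n+\frac{K^2\log^2n}n\Big).\tag{12}$$

Let $g_k^0=N^{-1}\sum_i1\{U_i\in I_k\}g(V_i,\varepsilon_i)$, computed from the clean sample.

**Lemma 2** *On an event whose probability tends to one uniformly in $\theta$, for all $k$ and all admissible replacements,*

$$\|\hat\Xi_k-\Xi_k\|\lesssim\eta_k,\qquad|\tilde\gamma_k-\gamma_k-A_kg_k^0|\lesssim\delta_k+\eta_k^2.$$

*Proof* We begin with Step 1. For $z\in\mathbb R^q$, put $t_z=x^Tz-W^T\theta(U)$ and

$$f_z=1_k\{\phi_{h_0}(\varepsilon)-\phi_{h_0}(\varepsilon-t_z)\},\qquad\mu_k(z)=K\,\mathrm E\{1_k\min(t_z^2,1)\}.$$

By (C2) and Taylor's formula, $c\mu_k(z)\le K\mathrm Ef_z\le C\mu_k(z)$. Also $|f_z|\le C$ and $K\mathrm Ef_z^2\le C\mu_k(z)$. The number of pairs of bins and grid points is polynomial in $n$. By Bernstein's inequality, with probability tending to one, the clean sample satisfies

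$$\Big|N^{-1}\sum_if_z(V_i,\varepsilon_i)-K\mathrm Ef_z\Big|\le C\Big\{\sqrt{\mu_k(z)\log n/N}+\log n/N\Big\}$$

for all these pairs. Replacements change the normalized criterion by at most $Cm_k/N$.

The functions in $\Theta$ are uniformly bounded, so some grid point lies within $C/n$ of $\gamma_k$. At that point, $\mu_k\le C(\delta_k^2+n^{-2})$. Comparing it with the maximizer gives $\mu_k(\bar\gamma_k)\le C\eta_k^2$. Since $K\mathrm E(1_kt_{\gamma_k}^2)\le C\delta_k^2$, it follows that

$$K\,\mathrm E\big[1_k\min\{(x^T(\bar\gamma_k-\gamma_k))^2,1\}\big]\le C\eta_k^2.\tag{13}$$

For unit $z\in\mathbb R^D$, the function $\mathrm E[\min\{(W^Tz)^2,1\}\mid u]$ is continuous in $(u,z)$ by (C1) and positive by (C3). Compactness and the inequality $\min(ab,1)\ge\min(a,1)\min(b,1)$ bound it below by $c\min(|z|^2,1)$ for all $z$. A polynomial vector with unit coefficient vector has mean square one on $I_k$ and is bounded by $r$. The left side of (13) is therefore at least $c\min(|\bar\gamma_k-\gamma_k|^2,1)$. As $\max_k\eta_k\to0$, we conclude that

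$$|\bar\gamma_k-\gamma_k|\le C\eta_k.\tag{14}$$

We turn to Step 2. By Bernstein's inequality, we may also assume that every bin contains at most $CN$ clean points and that $|g_k^0|\lesssim\sqrt{\log n/N}\le\eta_k$. We may assume the same bound for the errors of the clean empirical versions of $\Gamma_k$ and $\Omega_k$, evaluated at the true errors.

For a clean point in $I_k$,

$$e_i-\varepsilon_i=x_i^T(\gamma_k-\bar\gamma_k)+W_i^T(\theta-\Pi_K\theta)(U_i),$$

which is at most $C|W_i|\eta_k$ in absolute value. By (4), the summands in Step 2 are $\lesssim1$ at every point, clean or not. Using (4) again, together with $m_k/N\le\eta_k^2$, we obtain

$$\|\hat\Gamma_k-\Gamma_k\|+\|\hat\Omega_k-\Omega_k\|\lesssim\eta_k.$$

By (4) and Lemma 1, all factors and inverses in (5) at $(\Gamma_k,\Omega_k)$ have norm $\lesssim1$. Since $\omega^C\max_k\eta_k\to0$, it follows that $\hat A_k\hat\Gamma_k=\mathbf I$ and $\|\hat A_k-A_k\|+\|\hat\Xi_k-\Xi_k\|\lesssim\eta_k$.

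A second-order expansion of $g(V_i,\varepsilon_i)$ about $e_i$, using (4) and (14), gives

$$|\hat g_k-g_k^0-\hat\Gamma_k(\gamma_k-\bar\gamma_k)|\lesssim\delta_k+\eta_k^2.$$

Multiply by $\hat A_k$ and use $|(\hat A_k-A_k)g_k^0|\lesssim\eta_k^2$. This proves the lemma. □

We now prove the theorem. Define $\Sigma_k$ by (6), with $\Xi_k$ in place of $\hat\Xi_k$. Then $\omega^{-1}\mathbf I\preceq\Sigma_k-\Xi_k\preceq3\omega^{-1}\mathbf I$, and the first assertion follows from Lemma 1.

For real $y,y'$, we have $\Pr(\lfloor y+\zeta\rfloor\ne\lfloor y'+\zeta\rfloor)\le|y-y'|$. Conditionally on data in the event of Lemma 2, therefore,

$$\Pr(\hat\Sigma\ne\Sigma)\lesssim\sum_k\eta_k,$$

and this probability tends to zero by (12).

Put $T=\sqrt N(A_kg_k^0)_{k\le K}$. Condition on such data and on a value of $\zeta$ with $\hat\Sigma=\Sigma$. Then $\sqrt N(\hat\gamma-\gamma)$ has the law $N(\sqrt N(\tilde\gamma-\gamma),\Sigma-\hat\Xi)$. By (8), Lemma 2 and (12), this law is within $o(1)$ of $N(T,\Sigma-\Xi)$, uniformly. So the pair in the theorem is within $o(1)$ in total variation of

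$$\big(T+(\Sigma-\Xi)^{1/2}\xi,\ \Sigma\big).$$

The vector $T$ is independent of $(\zeta,\xi)$. It is $n^{-1/2}$ times a sum of $n$ independent copies of $\sqrt K(1_kA_kg(V,\varepsilon))_{k\le K}$. This vector has mean zero by (C2), covariance $\Xi$, dimension $qK$ and norm $\lesssim\sqrt K$. Given $\zeta$, (9) shows that the distance of $T+(\Sigma-\Xi)^{1/2}\xi$ from $N(0,\Sigma)$ is $\lesssim K\log n/\sqrt n$, and hence tends to zero. □

### Proof of Theorem 2

By Theorem 1, we may condition on $\Sigma$ and assume that $\hat\Sigma=\Sigma$ and $\hat\gamma\sim N(\gamma,\Sigma/N)$. The functions $\sqrt Kb_l1_{I_k}$ are orthonormal. Hence $\hat\theta-\Pi_K\theta$ is a centered Gaussian element of $L^2$ whose covariance operator has norm $O(1/n)$.

(i) For $j>p$, the integral $\int\hat\theta_j$ has mean $\theta_j$ and variance $O(1/n)$. For $j\le p$, put $f=\Pi_{K_1}\Pi_K\theta_j$. The selection statistic has mean $\|f\|^2$ and variance $O(\|f\|^2/n+K_1/n^2)$. By (7), $K_1/n^2=o(\lambda_1^4)$ and $\|f-\theta_j\|\le C(K_1^{-r}+K^{-r})=o(\lambda_1)$. Thus $f=0$ for $j\notin S$, and eventually $\|f\|\ge3\lambda_1/2$ for $j\in S_1$. Chebyshev's inequality gives (i). We may now replace $\hat S$ by $S$.

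(ii) The vector $\gamma$ belongs to the subspace over which we minimize. The generalized least squares estimator is therefore unbiased, with covariance at most $\Sigma/N$. After projection by $\Pi_{K_0}$, its mean squared error is $O(K_0/n+K_0^{-2r}+K^{-2r})=O(n^{-2r/(2r+1)})$.

(iii) The vector $\sqrt n(\hat{\boldsymbol\beta}_a-\boldsymbol\beta_a)$ is exactly centered normal. Its inverse covariance has the quadratic form

$$z\mapsto K^{-1}\sum_k\min_{c_k}c_k^T\Sigma_k^{-1}c_k,$$

where $c_k$ represents a polynomial vector that vanishes outside $S$ and equals $z$ on $S_2$. We have $\Sigma_k^{-1}=\mathbf I_r\otimes J(u_k)+o(1)$ uniformly. The $k$th minimum is thus $z^T(J_{22}-J_{21}J_{11}^{-1}J_{12})(u_k)z+o(|z|^2)$. The Riemann sum converges to $z^T\Lambda_Sz$, and (8) completes the proof. □

### Proof of Theorem 3

Put $\sigma=s_V(\varepsilon)W$. By (C4), $\mathrm E(\sigma\mid V)=0$ and $\mathrm E(|\sigma|^4\mid U)\le C$. Integration by parts gives $\mathrm E(\psi'\mid v)=\mathrm E(\psi s_v\mid v)$ for $\psi\in\mathcal F$. Therefore

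$$\iota(v)=\mathrm E(s_v^2\mid v)-\inf_{\psi\in\mathcal F}\mathrm E\{(\psi-s_v)^2\mid v\},\tag{15}$$

and $c\mathbf I\preceq J\preceq J^F\preceq C\mathbf I$.

Let $d_H$ be the $L^2$ distance between square roots of densities. Integrating the derivatives of $p_v$ and $\sqrt{p_v}$ shows that

$$d_{TV}(P_{\theta+t},P_\theta)\le C\int_0^1|t(u)|\,du,\qquad d_H^2(P_{\theta+t},P_\theta)\le C\|t\|^2.\tag{16}$$

Recall that a squared Hellinger distance $o(1/n)$ gives a total variation distance $o(1)$ between products of at most $n$ factors.

Set $\Delta=n^{-7/20}$ and $B=n^{1/5}$, and define

$$\bar\sigma=\sigma1\{|\sigma|\le B\}-\mathrm E(\sigma1\{|\sigma|\le B\}\mid V).$$

Then $|\bar\sigma|\le2B$ and $\mathrm E(|\bar\sigma|^4\mid U)\le C$. Since $\mathrm E(|\sigma|^21\{|\sigma|>B\}\mid U)\le CB^{-2}$, we also have

$$\mathrm E(|\sigma-\bar\sigma|^2\mid U)+\|\mathrm E(\sigma\sigma^T-\bar\sigma\bar\sigma^T\mid U)\|\le CB^{-2}.\tag{17}$$

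For a function $t:[0,1]\to\mathbb R^D$, put $z=t(U)^T\bar\sigma$ and $dQ_t=e^z\,dP/\mathrm Ee^z$. We write $\|\cdot\|_{\rm var}$ for the variation norm of a signed measure.

**Lemma 3** *The following hold uniformly over measurable $t$ with $\sup|t|\le\Delta$.*

(a) $d_H^2(P_t,Q_t)=o(1/n)$.

(b) *If $n\|t\|^2\le1$ and $l\le n$, then*
$$\Big\|P_t^l-\Big\{1+\sum_{i\le l}t(U_i)^T\sigma_i\Big\}P^l\Big\|_{\rm var}\le Cn\|t\|^2+o(1).$$

*Proof* We have $|z|\le2B\Delta=o(1)$, $\mathrm Ez=0$, $\mathrm Ez^4\le C\Delta^4$ and $\mathrm Ee^z=1+O(\Delta^2)$. Take densities with respect to $\mathcal L(V)$ times Lebesgue measure. The square roots of the densities of $Q_t$ and of $(1+z)P$ both have the form

$$\sqrt{p_v}\,\{1+z/2+O(z^2+\Delta^2)\}.$$

By (C4), that of $P_t$ is $\sqrt{p_v}\{1+t(U)^T\sigma/2\}$ up to a remainder with squared norm $O(\Delta^3)$. By (17), both measures are within squared Hellinger distance $C(\Delta^3+\Delta^2B^{-2})=o(1/n)$ of $P_t$. This proves (a).

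For (b), note that $\mathrm Ez^2\le C\|t\|^2$. By independence,

$$\mathrm E\Big\{\prod_{i\le l}(1+z_i)-1-\sum_{i\le l}z_i\Big\}^2=(1+\mathrm Ez^2)^l-1-l\mathrm Ez^2\le C(n\|t\|^2)^2.$$

By (17), replacing $\sum z_i$ by $\sum t(U_i)^T\sigma_i$ costs $O(1/B)$ in $L^2(P^l)$. □

**Lemma 4** *Let $0<\kappa<\kappa_0$ and $c_n\to0$. For each deterministic block diagonal covariance $\Sigma$ with $\max_k\|\Sigma_k-J_k^{-1}\|\le c_n$, there is a kernel $M_\Sigma$ such that*

$$d_{TV}\{M_\Sigma N(\gamma,\Sigma/N),\ P_\theta^{n'}\}\to0,$$

*uniformly in such $\Sigma$ and in $\theta\in\Theta$.*

*Proof* Let $\Phi_k=K\int_{I_k}bb^T\otimes J^F$. The eigenvalues of $\Phi$ are bounded away from zero and infinity, and $J_k\succeq\kappa_0\Phi_k$. Put $N'=n'/K$ and fix $\tau>0$ with $(1+2\tau)\kappa<\kappa_0$.

*Localization.* For large $n$, we have $\Sigma/N\preceq\Phi^{-1}/\{(1+2\tau)N'\}$. Add independent normal noise to obtain exactly the latter covariance. From the resulting vector we can generate independent vectors

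$$G_1\sim N\Big(\gamma,\frac{\Phi^{-1}}{\tau N'}\Big),\qquad G_2\sim N\Big(\gamma,\frac{\Phi^{-1}}{(1+\tau)N'}\Big),$$

because their precision-weighted mean is sufficient and has that covariance.

Condition on $G_1$. Put $\mathbf t=\gamma-G_1$, and let $t$ be the spline with coefficients $\mathbf t=(\mathbf t_k)$. With probability tending to one, $\sup|t|\le C\sqrt{\log n/N}\le\Delta$, and then $|\mathbf t_k|\le\Delta$ for all $k$. With $a=\sqrt{N'}\,\mathbf t$, we observe

$$G_3=(1+\tau)\sqrt{N'}\,\Phi(G_2-G_1)\sim N\{(1+\tau)\Phi a,\ (1+\tau)\Phi\}.$$

It suffices to find one kernel $M^0$ that maps $G_3$ to a sample within $o(1)$ of $Q_t^{n'}$, uniformly in such $t$. By Lemma 3(a), that sample is within $o(1)$ of $P_t^{n'}$. Adding $x_i^TG_{1k}$ to each response with $U_i\in I_k$ turns $P_t^{n'}$ into $P_{\Pi_K\theta}^{n'}$. This is within $o(1)$ of $P_\theta^{n'}$, by (16) and $nK^{-2r}\to0$.

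*The kernel.* Put $y=(y_k)_{k\le K}$ with $y_k=\sqrt K\,1_k\,b(U)\otimes\bar\sigma$, so that $z=\mathbf t^Ty/\sqrt K$. Let $T$ be $n'^{-1/2}$ times the sum of $y$ over a sample of size $n'$. The density of $Q_t^{n'}$ with respect to $P^{n'}$ is proportional to $\exp(a^TT)$.

Adjoin an independent vector $T'\sim N(\tau\Phi a,\tau\Phi)$. Its density with respect to $N(0,\tau\Phi)$ is proportional to $\exp(a^TT')$. Thus $T+T'$ is sufficient for $a$ in the enlarged family. Let $M^0$ be the conditional law of the sample given $T+T'$, computed at $a=0$. For every $t$, it maps the law of $T+T'$ exactly to $Q_t^{n'}$.

*The law of $T+T'$.* It remains to compare this law with that of $G_3$. Let $\mathrm E_t$ denote expectation under $Q_t$. Expanding $e^z$ and using (17) and $\mathrm E1_k\le C/K$ gives, uniformly in $k$,

$$\sqrt K\,\mathrm E_ty_k=\Phi_k\mathbf t_k+O(\Delta B^{-2}+\Delta^2),\qquad\mathrm E_ty_ky_k^T=\Phi_k+O(B^{-2}+\Delta).$$

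Also $y_ky_l^T=0$ for $k\ne l$, and $|\mathrm E_ty|^2\le C\Delta^2$. Consequently,

$$|\mathrm E_tT-\Phi a|^2\le Cn(\Delta^2B^{-4}+\Delta^4)\to0,$$

$$\|\operatorname{Cov}_tT-\Phi\|_F\le C\{\sqrt K(B^{-2}+\Delta)+\Delta^2\}\to0.$$

Since $|y|\le C\sqrt KB$, (9) places $T+T'$ within $CKB\log n/\sqrt n=o(1)$ of the normal law with the same mean and covariance. By (8), this normal law is within $o(1)$ of the law of $G_3$. □

The matrix $\hat\Sigma$ takes countably many values. Apply $M_{\hat\Sigma}$ to $\hat\gamma$, defining the kernel arbitrarily at values not covered by Lemma 4. Theorem 3 now follows from Theorem 1 and Lemma 4. □

### Proof of Theorem 4

For every possible value $\Sigma'$ of $\hat\Sigma$ and every $S$, let $\mathcal G(\Sigma',S)$ be the minimax risk for $\ell_n$ in the model $\{N(\gamma,\Sigma'/N):\theta\in\Theta_S\}$. Choose a rule $\delta_{\Sigma',S}$ whose maximum risk is within $1/n$ of this value. These countably many choices do not involve $P$ or $\kappa$. Set

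$$\hat\delta_n=\delta_{\hat\Sigma,\hat S}(\hat\gamma).$$

The loss lies in $[0,1]$, so Theorem 1 and Theorem 2(i) give

$$\sup_{\theta\in\Theta_S}\mathrm E\,\ell_n(\theta,\hat\delta_n)\le\sup_\zeta\mathcal G(\Sigma,S)+o(1).$$

Any oracle rule can be composed with $M_\Sigma$ to form a rule in the Gaussian model. Lemma 4 therefore gives $\mathcal G(\Sigma,S)\le\mathcal R_n(\kappa,S,P)+o(1)$, uniformly in $\zeta$. The error terms are $1/n$, total variation distances and the probability of wrong selection. None of them depends on the loss. □

### Proof of Theorem 5

We use a standard coupling attack. Suppose that $n\,d_{TV}(P_\theta,P_{\theta'})\le m/2$. Couple each observation from $P_\theta$ maximally with one from $P_{\theta'}$. By Chebyshev's inequality, the two samples differ in more than $m$ places with probability at most $2/m\to0$. An adversary at $\theta$ can therefore present a sample whose law is within $o(1)$ of $P_{\theta'}^n$.

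Fix a nonzero infinitely differentiable function $\chi$, compactly supported in $(0,1)$, with $\|\chi\|^2+\|\chi^{(r)}\|^2\le R^2/16$. Let $\mathbf e_j$ denote the $j$th unit vector.

(i) Let $\theta^0$ have the constant components $R/4$ on $S$ and zero elsewhere. Fix $j\in S_1$. For $a>0$, put

$$w=(a/n)^{1/(2r)},\qquad t(u)=w^{r-1/2}\chi(u/w)\mathbf e_j,\qquad\theta^1=\theta^0+t.$$

Both parameters lie in $\Theta_S$ for large $n$. Moreover,

$$n\|t\|^2=a\|\chi\|^2,\qquad n\int|t|=a^{(2r+1)/(4r)}m_*\int|\chi|.$$

Take $a=c_1\mu^{4r/(2r+1)}$, with $c_1$ small enough for the coupling attack to apply through (16). Use the zero–one loss for deciding between $\theta^0$ and $\theta^1$, and zero loss at all other parameters. By the attack, every rule based on the observed sample has maximum risk at least $1/2-o(1)$.

On the other hand, (C4) and $\sup|t|\to0$ give

$$d_H(P_{\theta^1},P_{\theta^0})\ge\tfrac12\Big(\int t^TJ^Ft\Big)^{1/2}-C\Big(\int|t|^3\Big)^{1/2}\ge c\|t\|.$$

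The two errors of the likelihood ratio test from $n'$ clean observations sum to at most $(1-d_H^2/2)^{n'}\le\exp(-c\kappa a)=:\rho<1$. Mixing this test with a constant decision to equalize the errors makes each at most $\rho/(1+\rho)$. This proves (i).

(ii) Suppose that such kernels $M$ exist along a further subsequence. We first show that $M$ must respond to the score in some short interval. We then let the adversary attack that interval.

Put $L=\lfloor n^{1/(2r)}\rfloor$ and $\chi_k(u)=\chi(Lu-k+1)$ for $k\le L$. Define

$$T_k=\sqrt{L/n}\sum_{i\le n}\chi_k(U_i)\,\mathbf e_1^T\sigma_i,$$

and let $T_k'$ be the same expression with the sum restricted to $i\le n'$. Consider the signed measures

$$\nu_k=M(T_kP^n)-T_k'P^{n'}.$$

For small fixed $a>0$ and all $\varsigma\in\{-1,1\}^L$, the function $an^{-1/2}\sum_k\varsigma_k\chi_k\mathbf e_1$ belongs to the reduced class. Use the assumed property of $M$ at this function and at zero, without contamination. Lemma 3(b), with $l=n$ and $l=n'$, gives

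$$\max_\varsigma\Big\|L^{-1/2}\sum_k\varsigma_k\nu_k\Big\|_{\rm var}\le Ca+o(1).$$

Apply the Cauchy–Schwarz and Khintchine inequalities pointwise to densities of the $\nu_k$ with respect to a common dominating measure. With uniformly random signs,

$$\frac1L\sum_k\|\nu_k\|_{\rm var}\le\sqrt2\,\mathrm E_\varsigma\Big\|L^{-1/2}\sum_k\varsigma_k\nu_k\Big\|_{\rm var}\le Ca+o(1).$$

We have $\mathrm E(T_k')^2\ge c\kappa$ and $\mathrm E(T_k')^4\le C(1+L/n)$. Hölder's inequality gives $\mathrm E|T_k'|\ge2c_2$, where $c_2>0$ does not depend on $k$ or $a$. Taking $a$ small, we find for all large $n$ an index $k$ with

$$\|M(T_kP^n)\|_{\rm var}\ge c_2.$$

Now put $t=a'\sqrt{L/n}\,\chi_k\mathbf e_1$ for a small constant $a'>0$. This function need not belong to the reduced class. It satisfies $\sup|t|=O(n^{-3/8})$ and $n\|t\|^2=a'^2\|\chi\|^2$. Lemma 3(b) therefore yields

$$\|MP_t^n-MP^n\|_{\rm var}\ge a'c_2-Ca'^2-o(1).\tag{18}$$

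By (16), $n\,d_{TV}(P_t,P)\le Ca'\sqrt{n/L}\le Ca'm_*$. Choose $a'$ so small that this is at most $m/2$ and the right side of (18) stays bounded away from zero. At $\theta=0$, the adversary can present either $P^n$ or a law within $o(1)$ of $P_t^n$. Both $MP^n$ and $MP_t^n$ must then be within $o(1)$ of $P^{n'}$, which contradicts (18). □

### Proof of Proposition 1

The score $s_v$ is odd. By (15), it suffices to show that $\mathcal F$ is dense among the odd functions in $L^2(p_v)$. Put $y(e)=\exp\{-e^2/(2h_0^2)\}$. The space $\mathcal F$ is spanned by the functions $e\,y(e)^l$, $l\ge1$.

Suppose that an odd $f\in L^2(p_v)$ is orthogonal to all of them. Then the finite signed measure $f(e)\,e\,y(e)p_v(e)\,de$ on $(0,\infty)$ annihilates every polynomial in $y$. The map $y$ is a homeomorphism of $(0,\infty)$ onto $(0,1)$, so this measure vanishes by the Weierstrass theorem. Hence $f=0$ in $L^2(p_v)$. □
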